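# Polynomial Width Suffices for Noisy Stochastic Gradient Descent on Deep Networks Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a deep, fully connected, Gaussian-initialized network must be to train like an infinitely wide one, in the scaling where every layer learns features. Existing general bounds require a width exponential in the training time. We show that a width polynomial in the depth and the number of steps suffices, under two conditions. Stochastic gradient descent (SGD) is perturbed by noise of any inverse-polynomial size, and the hidden signals have polynomially bounded fourth moments, as clipping ensures. The whole sequence of predictions is then close in total variation to that of the infinitely wide network. The data are arbitrary, the dynamics may be unstable, and the bound is independent of the input dimension.

For two-layer networks, label noise is the only noise needed. The result then covers plain SGD, with the optimal rate $1/m$ in the width $m$. We also show that the moment condition cannot be dropped. There is a problem on which plain SGD makes progress in polynomially many steps on an infinitely wide ReLU network, and makes essentially none at any subexponential width.

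## 1 Introduction

Much of the theory of deep learning concerns infinitely wide networks. Two limits have been studied in depth.

- In the *kernel regime* the features do not move, and training is governed by the neural tangent kernel (Jacot et al., 2018).
- In the *feature-learning regime* all features move by an amount of order one. This is the mean-field limit for two layers (Mei et al., 2018; Chizat and Bach, 2018) and the maximal update limit for deep networks (Yang and Hu, 2021; Bordelon and Pehlevan, 2022).

A limit describes efficient learning only if networks of polynomial size attain it. For the kernel regime this is known (Allen-Zhu et al., 2019). Cao and Gu (2019) proved that $n$ steps of SGD on a deep ReLU network compete with the tangent random feature model once the width is of order $n^7$. Under margin assumptions, Ji and Telgarsky (2020) and Chen et al. (2021) reduced the dependence on $n$ to a polylogarithmic one. However, fixed features cannot efficiently learn even a single neuron (Yehudai and Shamir, 2019), so one wants the same kind of guarantee when features are learned.

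There the general bounds deteriorate exponentially with the training time (Mei et al., 2019). At polynomial width they cover only logarithmic time, while many feature-learning problems need polynomial time. Finite-sample bounds for iterations with Gaussian matrices meet a similar barrier (Rush and Venkataramanan, 2018). Finite-width couplings for the maximal update limit are also studied in arXiv:2612.28452.

Longer horizons have been reached in special cases. Mahankali et al. (2023) treat a particular single-index problem. Glasgow et al. (2025) pose the problem of going beyond logarithmic time, and solve it for two layers under stability assumptions on the limiting dynamics. Chen et al. (2022) obtain uniform-in-time bounds for Langevin dynamics from a convexity that deep networks lack. Vaintrob and Hänni (2026) compare polynomial and infinite width for Bayesian posteriors. To our knowledge, no earlier result covers polynomially many SGD steps on general data in the feature-learning regime.

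Our approach does not track the distance between two trajectories. Neurons interact only through a polynomial number of scalars, and once these are fixed the neurons are independent. Finite width changes each scalar by about $m^{-1/2}$. If the scalars carry somewhat more noise than this, the finite and infinite networks can be coupled to produce *exactly the same* scalars. No error is then left for the dynamics to amplify. Our contributions are as follows.

- For networks of any depth, noisy SGD at polynomial width reproduces the infinite-width run in total variation (Theorem 3.3). With clipping, further width changes the expected 0-1 error by at most $\epsilon$ (Corollary 3.4).
- Without noise, clipped SGD at polynomial width is an infinite-width run whose expectations are computed with inverse-polynomial error (Theorem 3.7).
- For two layers we obtain a sharp bound that applies to plain SGD with noisy labels (Theorem 3.8).
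- For ReLU networks without clipping, exponential width can help (Theorem 3.10).

**Notation.** For $\mathbf a,\mathbf b\in\mathbb R^m$ we write $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/m$. A list of vectors is identified with the matrix having those columns, and $\langle\mathbf X,\mathbf Y\rangle$ is the matrix of inner products of two lists. The operator $\mathsf U_<$ keeps the entries whose row index is less than their column index and sets the others to zero. The operator $\mathsf U_\le$ also keeps the diagonal. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf 1_t$ for the $t$-th standard basis vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Problem Setup

We consider networks of depth $L\ge2$ and width $m$,
$$f(\mathbf x)=\big\langle\mathbf v,\ \phi(\mathbf W_{L-1}\cdots\phi(\mathbf W_1\mathbf x)\cdots)\big\rangle,$$
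where $\mathbf W_1\in\mathbb R^{m\times d}$ and $\mathbf W_2,\dots,\mathbf W_{L-1}\in\mathbb R^{m\times m}$.

Let $\psi(y,f)$ be the negative derivative of the loss in $f$. Thus $\psi=y-f$ for the square loss, and $\psi=y/(1+e^{yf})$ for the cross-entropy loss with $y=\pm1$. Backpropagation applies the function $\chi(z,u)=\phi'(z)u$ entrywise. We call the algorithm *$\beta$-clipped* if $|\phi|\le\beta$ and $\chi$ is truncated to $[-\beta,\beta]$. In general we assume only that $\phi,\chi,\psi$ are measurable and that $\phi,\chi$ grow at most polynomially.

The examples $(\mathbf x_t,y_t)_{t\le n}$ form any sequence independent of the initialization and the noise. In particular, multiple passes are allowed. Below, each $\boldsymbol\nu$ is a fresh $N(0,\mathbf I_m)$ vector and each $\xi_t$ is a fresh $N(0,1)$ variable. The expression $\mathrm{mix}(\cdot)$ is a linear combination of the listed vectors with fresh independent $N(0,1)$ coefficients.

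> **Algorithm 1. SGD with noise level $\sigma\in[0,1]$**
>
> **Input:** number of steps $n$, step size $\eta$, initialization scale $s$ (by default $s=1$).
>
> Draw the entries of $\mathbf W_1$ and $\mathbf v$ from $N(0,s^2)$, and those of the other matrices from $N(0,1/m)$.
>
> **For** $t=1,\dots,n$:
>
> 1. Set $\mathbf z^1_t=\mathbf W_1\mathbf x_t$ and $\mathbf h^1_t=\phi(\mathbf z^1_t)$.
> 2. For $l=2,\dots,L-1$, set
> $$\check{\mathbf z}^l_t=\mathbf W_l\mathbf h^{l-1}_t+\sigma\boldsymbol\nu,\qquad\mathbf z^l_t=\check{\mathbf z}^l_t+\sigma\,\mathrm{mix}(\check{\mathbf z}^l_{\le t},\mathbf g^l_{<t}),\qquad\mathbf h^l_t=\phi(\mathbf z^l_t).$$
> 3. Predict $F_t=\langle\mathbf v,\mathbf h^{L-1}_t\rangle+\sigma\xi_t$. Set $e_t=\psi(y_t,F_t)$ and $\mathbf u^{L-1}_t=\mathbf v$.
> 4. For $l=L-1,\dots,1$, set $\mathbf g^l_t=\chi(\mathbf z^l_t,\mathbf u^l_t)$ and, if $l\ge2$,
> $$\check{\mathbf u}^{l-1}_t=\mathbf W_l^\top\mathbf g^l_t+\sigma\boldsymbol\nu,\qquad\mathbf u^{l-1}_t=\check{\mathbf u}^{l-1}_t+\sigma\,\mathrm{mix}(\check{\mathbf u}^{l-1}_{\le t},\mathbf h^{l-1}_{\le t}).$$
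> 5. Add $\eta e_t\mathbf h^{L-1}_t$ to $\mathbf v$, add $\eta e_t\mathbf g^1_t\mathbf x_t^\top$ to $\mathbf W_1$, and add $\eta e_t\mathbf g^l_t(\mathbf h^{l-1}_t)^\top/m$ to each other $\mathbf W_l$.

For $\sigma=0$ this is ordinary SGD in the maximal update parametrization. With $\phi=\sqrt2\,\mathrm{ReLU}$, the network is the He-initialized one of Cao and Gu (2019) without their output factor $\sqrt m$. The noise is meant in the spirit of smoothed analysis (Spielman and Teng, 2004), and may be as small as $n^{-100}$.

When $L=2$, only the noise $\xi_t$ is present. With the square loss, Algorithm 1 is then exactly plain SGD on the noisy labels $y_t-\sigma\xi_t$.

## 3 Main Results

Section 3.1 gives the polynomial width bound for deep networks. Section 3.2 sharpens it for two layers, and Section 3.3 shows that its moment condition is needed.

### 3.1 A Polynomial Over-Parameterization Condition

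We first define the infinite-width run. Apart from the noise, it is the recursion of Yang and Hu (2021) in Gram–Schmidt coordinates.

**Definition 3.1 (Infinite-width run).** A *unit* $\omega$ consists of an initial row of $\mathbf W_1$, an initial entry of $\mathbf v$, and standard Gaussians $a^l_t,b^l_t$ for $2\le l\le L-1$ and $t\le n$, all independent.

In Algorithm 1, replace each vector of $\mathbb R^m$ by a function of $\omega$. Interpret $\langle X,Y\rangle$ as $\mathbb E_\omega[XY]$, with the data and all scalar noise variables held fixed. The functions $\check z$ and $\check u$ are defined as follows.

At a product with $\mathbf W_l$ or $\mathbf W_l^\top$, let $\mathbf H=(h^{l-1}_r)_r$ and $\mathbf G=(g^l_r)_r$ list the functions constructed so far. Let $\mathbf A=(a^l_r)_r$ have the length of $\mathbf H$. Let $\mathbf B=(b^l_r)_r$ and $\mathbf D=\mathrm{diag}(\eta e_r)$ have the length of $\mathbf G$. Define upper triangular Cholesky factors and a matrix $\mathbf N$ by
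$$\mathbf R_h^\top\mathbf R_h=\langle\mathbf H,\mathbf H\rangle+\sigma^2\mathbf I,\qquad\mathbf R_g^\top\mathbf R_g=\langle\mathbf G,\mathbf G\rangle+\sigma^2\mathbf I,\qquad\mathbf N=\langle\mathbf B,\mathbf H\rangle\mathbf R_h^{-1}-\mathbf R_g^{-\top}\langle\mathbf G,\mathbf A\rangle .$$
Then
$$\begin{aligned}
\check z^l_{\le t}&=\mathbf A\mathbf R_h+\mathbf G\mathbf Y,&\mathbf Y&=\mathbf R_g^{-1}\mathsf U_<(\mathbf N)\mathbf R_h+\mathbf D\,\mathsf U_<\langle\mathbf H,\mathbf H\rangle,\\
\check u^{l-1}_{\le t}&=\mathbf B\mathbf R_g+\mathbf H\mathbf Y',&\mathbf Y'&=-\mathbf R_h^{-1}\mathsf U_\le(\mathbf N^\top)\mathbf R_g+\mathbf D\,\mathsf U_<\langle\mathbf G,\mathbf G\rangle .
\end{aligned}\tag{3.1}$$
In the first line the last row of $\mathsf U_<\langle\mathbf H,\mathbf H\rangle$, which is zero, is dropped.

**Definition 3.2.** The infinite-width run is *$K$-regular* if at every step $\eta|e_t|\le K$ and the functions $v,h^l_t,g^l_t$ have $L^4(\omega)$ norm at most $K$.

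**Theorem 3.3.** *Let $\sigma\in(0,1]$, $K\ge2$ and $m\ge1$. The width-$m$ run and the infinite-width run on the same data can be coupled, together with i.i.d. units $\omega_1,\dots,\omega_m$ independent of the infinite-width run, so that the following hold except with probability*
$$\mathbb P(\text{the infinite-width run is not }K\text{-regular})+\frac{L\,(nK/\sigma)^{C}}{\sqrt m}.$$

1. *The two runs make identical predictions $F_1,\dots,F_n$.*
2. *At every step, coordinate $j$ of each of $\mathbf z^l_t,\mathbf h^l_t,\mathbf u^l_t,\mathbf g^l_t,\mathbf v$ equals the corresponding infinite-width function evaluated at $\omega_j$.*

Polynomial growth makes all the $L^4$ norms finite almost surely. Letting $m\to\infty$ and then $K\to\infty$ therefore confirms that Definition 3.1 is the limit of Algorithm 1.

For i.i.d. examples define $\mathrm{Err}_m=\frac1n\sum_t\mathbb P(y_tF_t\le0)$. This is the expected 0-1 test error of a uniformly chosen iterate, evaluated with its noisy forward pass. It is the analogue of the quantity bounded by Cao and Gu (2019).

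**Corollary 3.4.** *Consider the $\beta$-clipped algorithm with the cross-entropy loss, $\beta\ge1$ and $\sigma>0$. For every data distribution and every $\epsilon>0$,*
$$|\mathrm{Err}_m-\mathrm{Err}_\infty|\le\epsilon\qquad\text{whenever}\qquad m\ge m^*:=\frac{L^2}{\epsilon^2}\Big(\frac{2n\beta(1+\eta)}{\sigma}\Big)^{C}.$$

**Remark 3.5.** Corollary 3.4 has three consequences.

- Whatever the infinitely wide network learns in polynomially many steps, a network of polynomial size learns in the same number of steps.
- Over any bounded range of step sizes, the one that is best at width $m^*$ is within $4\epsilon$ of the best at every larger width. This is the transfer across widths observed by Yang et al. (2021), here for polynomially long training.
- Computational hardness yields sample lower bounds at *every* width. Take $\phi=\tanh$, so that polynomially many bits of precision suffice, and take $L,\beta,\eta,1/\sigma$ polynomial. Running at width $\min(m,\lceil m^*\rceil)$ matches the error at width $m$ to within $2\epsilon$ in polynomial time. A problem that is hard for polynomial-time learners therefore needs superpolynomially many examples, however wide the network is.

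**Remark 3.6.** The following informal example explains the role of the noise. Train a two-layer network with the square loss and $\sigma=0$ on a single input with label $0$. The infinitely wide network predicts $0$ forever. If $\eta$ exceeds the stability threshold (Lewkowycz et al., 2020), a finite network amplifies its initial output of order $m^{-1/2}$ to order one within $O(\log m)$ steps.

Without noise there is still a polynomial guarantee, in the form of a backward error bound. An *$\epsilon$-perturbed* infinite-width run follows Definition 3.1, except that each inner product may be replaced by a number within $\epsilon$ of it. The Gram matrices must stay positive semidefinite. When $\sigma=0$, the matrices $\mathbf R$ and $\mathbf R^{-1}$ are those of Gram–Schm4idt orthogonalization, with dependent vectors mapped to zero.

**Theorem 3.7.** *Let $\sigma=0$, $s=1$ and $\eta\le1\le\beta$. Consider the $\beta$-clipped algorithm with $\phi(z)=\min\{\max\{z,0\},\beta\}$ and the cross-entropy loss. With probability at least $1-\delta$, the predictions of the width-$m$ run are those of an $\epsilon$-perturbed infinite-width run, where $\epsilon=CL^2n^5\beta^2/(\delta\sqrt m)$.*

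So any infinite-width analysis of this algorithm that tolerates inverse-polynomial errors applies to noise-free SGD at polynomial width.

### 3.2 Plain SGD on Two-Layer Networks

For $L=2$ define, along the infinite-width run,
$$V=\sum_{t=1}^n\mathrm{Var}_\omega\big(v_th^1_t\big),\qquad\kappa=\frac{\mathbb E V}{2\sigma^2m},$$
where $v_t$ is the value of $v$ at step $t$.

**Theorem 3.8.** *Let $L=2$ and $\sigma>0$. The joint laws of the data and predictions at width $m$ and at infinite width differ by at most $\kappa$ in total variation. Both conclusions of Theorem 3.3 hold except with probability $\sqrt{\kappa/2}$.*

*Suppose in addition that $|\phi|\le1$, $s=1$, $\eta\le1$ and $|y_t|\le1$. Then, for both the square loss and the cross-entropy loss,*
$$\kappa\le\frac{n(1+2\eta n)}{2\sigma^2m}.$$

**Remark 3.9.** Theorem 3.8 needs no gradient clipping. With the square loss it concerns unmodified SGD on data with Gaussian label noise. It gives propagation of chaos beyond logarithmic time for every target, without the stability assumptions of Glasgow et al. (2025). The comparison differs from theirs: our limit retains the sampling noise of SGD, whereas theirs is a deterministic flow.

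The order $n/(\sigma^2m)$ is optimal. With $\eta=0$ and a constant input, the variance of the average prediction is $\sigma^2/n$ at infinite width and $\sigma^2/n+\Theta(1/m)$ at width $m$.

### 3.3 When Exponential Width Helps

In this subsection $L=2$, $\phi=\mathrm{ReLU}$, the loss is the square loss, there is no clipping, and $\sigma\in[0,1]$. The examples are i.i.d. with $\|\mathbf x\|\le1$ and $|y|\le1$. Let $f_t$ be the network function at step $t$, and let $\mathcal R(f)=\mathbb E(y-f(\mathbf x))^2$.

**Theorem 3.10.** *Let $\Lambda\ge1$ and $\gamma>0$. Suppose that $\mathbb P(|\mathbf w^\top\mathbf x|\le r)\le\Lambda r$ for all unit vectors $\mathbf w$ and all $r>0$, and that $|\mathbb E[y\,\phi(\mathbf w^\top\mathbf x)]|\ge2\gamma$ for some unit vector $\mathbf w$. For a large enough absolute constant $C_0$, set*
$$T=\frac{C_0\,d\log(1/\gamma)}{\gamma},\qquad n=\Big\lceil\frac{C_0\Lambda T^2}{\gamma^2}\Big\rceil,\qquad\eta=\frac Tn,\qquad s^2=\frac1{16T(d+1)}.$$

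*(a) At infinite width, with probability at least $0.9$, some $t\le n$ has $\mathcal R(f_t)\le\mathcal R(0)-1/(100T^2)$.*

*(b) For all large $d$ there is such a distribution with $n\le d^9$ and the following property. At every width $m\le e^{cd}$, with probability at least $1-e^{-cd}$, all $t\le n$ have $\mathcal R(f_t)\ge\mathcal R(0)-e^{-cd}$.*

**Remark 3.11.** Part (a) says that infinitely wide plain SGD weakly learns every target that correlates with some neuron. Exponentially rare neurons grow exponentially fast, so width acts as exhaustive search. Related mechanisms appear in Chizat and Bach (2018), Wei et al. (2019) and Edelman et al. (2023). Part (b) shows that Theorem 3.3 fails without its regularity term.

## 4 Proof of Main Theory

This section proves Theorems 3.3, 3.7 and 3.8 and Corollary 3.4. The technical lemmas are proved in Appendix A, and Theorem 3.10 in Appendix B.

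Several ingredients are borrowed. Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011), and we use it in a sequential form close to Lu (2021). Berthier et al. (2020) add small noise to keep Gram matrices nonsingular. Changes of measure between interacting and independent particles are classical when each particle has its own noise (Ben Arous and Zeitouni, 1999; Lacker, 2023). Delarue (2019) uses common noise to regularize mean-field games. The step specific to this paper is to change measure only in the low-dimensional noise shared by all neurons, so that the cost vanishes as $m$ grows.

Throughout this section we condition on the data.

### 4.1 Proof of Theorem 3.3 and Corollary 3.4

The first lemma shows that (3.1) is essentially exact at finite width. Take i.i.d. units $\omega_1,\dots,\omega_m$, and stack them to form $\mathbf W_1$, $\mathbf v$ and vectors $\mathbf a^l_t,\mathbf b^l_t\in\mathbb R^m$.

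**Lemma 4.1.** *Suppose that $\check{\mathbf z}$ and $\check{\mathbf u}$ are computed from (3.1) with the inner product of $\mathbb R^m$, after adding independent $N(0,\sigma^2/m)$ variables, drawn once, to the entries of $\langle\mathbf B,\mathbf H\rangle$ and $\langle\mathbf G,\mathbf A\rangle$. Then the predictions and the vectors in Algorithm 1 have the same joint law as before.*

Let $\Omega$ consist of the $m$ units and these additional variables. By (3.1), in both runs
$$z^l_t=[\mathbf A,\mathbf G]\,\mathbf c,\qquad\mathbf c=\mathbf T(\mathbf 1_t+\sigma\boldsymbol\xi),\qquad\mathbf T=\begin{pmatrix}\mathbf R_h&0\\\mathbf Y&\mathbf I\end{pmatrix},\tag{4.1}$$
where $\boldsymbol\xi$ holds the fresh coefficients of $\mathrm{mix}$. Likewise $u^{l-1}_t=[\mathbf B,\mathbf H]\,\mathbf c$, with $\mathbf R_g$ and $\mathbf Y'$ in place of $\mathbf R_h$ and $\mathbf Y$.

We call these vectors $\mathbf c$, together with the predictions $F_t$, the *signals*. There are at most $2nL$ of them. All remaining operations act coordinatewise, which gives the following property.

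> $(\star)$ Given the signals so far, coordinate $j$ of each of $\mathbf z,\mathbf h,\mathbf u,\mathbf g,\mathbf v$ is a function of $\omega_j$ alone. It is the same function that the infinite-width run constructs from those signals.

For a history $S$ of $k-1$ signals, let $P_k(\Omega,S)$ be the conditional law of the next signal at width $m$. Let $Q_k(S)$ be its conditional law at infinite width. Call $S$ *regular* if the bounds of Definition 3.2 hold for everything constructed before signal $k$. The next lemma compares the two laws for a fixed history.

**Lemma 4.2.** *For every fixed regular history $S$,*
$$\mathbb E_\Omega\,\mathrm{TV}\big(P_k(\Omega,S),Q_k(S)\big)\le(nK/\sigma)^C/\sqrt m .$$

*Proof of Theorem 3.3.* Draw $\Omega$ and generate the two signal sequences together. While they agree, draw the next pair from a maximal coupling of $P_k(\Omega,S)$ and $Q_k(S)$. After a disagreement, continue them independently.

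Given $\Omega$ and the entire past, the next infinite-width signal has law $Q_k(S^\infty_{<k})$, where $S^\infty$ denotes the infinite-width sequence. Hence $S^\infty$ is independent of $\Omega$.

The probability that the run is $K$-regular and the first disagreement occurs at signal $k$ is at most
$$\mathbb E\Big[\mathbb 1\{S^\infty_{<k}\text{ is regular}\}\ \mathrm{TV}\big(P_k(\Omega,S^\infty_{<k}),Q_k(S^\infty_{<k})\big)\Big].$$
By independence we may fix $S^\infty_{<k}$ and apply Lemma 4.2. Summing over $k\le2nL$ gives the stated bound. If all signals agree, the predictions agree, and $(\star)$ gives the second conclusion. ∎

*Proof of Corollary 3.4.* Here $|e_t|\le1$ and $|h|,|g|\le\beta$, so $\|v\|_{L^4}\le2+\eta n\beta$. The run is therefore always $K$-regular for $K=2+\beta+\eta n\beta$. Theorem 3.3 now gives the claim. ∎

### 4.2 Proof of Theorem 3.7

Lemma 4.1 and $(\star)$ remain valid for $\sigma=0$. Regard all the vectors $\mathbf c$ and the numbers $e_t\in[-1,1]$ as free parameters. There are $O(Ln^2)$ scalar parameters in total.

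Each of the $O(Ln^2)$ inner products in the run is the average over the units of a product $XY$. This product is computed from the parameters, the data inner products and fixed functions of $\omega$, using $O(Ln^2)$ arithmetic operations and comparisons.

A class with $p$ real parameters whose membership test uses $q$ such operations has VC dimension $O(pq)$ (Goldberg and Jerrum, 1995). So, as the parameters vary, $XY$ ranges over a VC-subgraph class of dimension $D=O(L^2n^4)$. By clipping, the class has an envelope $E$ with $\|E\|_{L^2}\le Cn\beta^2$.

For such a class, the expected uniform deviation between averages and expectations is at most $C\|E\|_{L^2}\sqrt{D/m}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Sum this bound over the inner products and apply Markov's inequality. With probability at least $1-\delta$, all deviations are at most $\epsilon$ for all parameter values, including those produced by the width-$m$ run.

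Now supply the inner products of that run to Definition 3.1, with the same values throughout. This gives an $\epsilon$-perturbed run with the same signals. ∎

### 4.3 Proof of Theorem 3.8

For $L=2$ the signals are $S=(F_1,\dots,F_n)$. For a given history, let $\hat\mu_t$ be the average of $v_th^1_t$ over the $m$ units, and let $\mu_t$ be its expectation over $\omega$. Put $\delta_t=\hat\mu_t-\mu_t$.

Let $P$ be the law of $(\Omega,S)$ at width $m$. Let $Q$ be the law under which $S$ comes from the infinite-width run and $\Omega$ is independent of it. The conditional law of $F_t$ is $N(\hat\mu_t,\sigma^2)$ under $P$ and $N(\mu_t,\sigma^2)$ under $Q$. Hence $Z=dP/dQ$ satisfies
$$\log Z=\sum_{t=1}^n\Big(\frac{(F_t-\mu_t)\,\delta_t}{\sigma^2}-\frac{\delta_t^2}{2\sigma^2}\Big).$$

Under $Q$ the units are i.i.d. given $S$. Thus $\mathbb E_Q[\delta_t\mid S]=0$ and $\sum_t\mathbb E_Q[\delta_t^2\mid S]=V/m$, and so
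$$\mathbb E_Q[\log Z\mid S]=-\frac{V}{2\sigma^2m}.$$
By Jensen's inequality, the likelihood ratio of $S$ obeys $\mathbb E_Q[Z\mid S]\ge1-V/(2\sigma^2m)$. The total variation distance between the two laws of $S$ equals $\mathbb E_Q(1-\mathbb E_Q[Z\mid S])_+$, which is at most $\kappa$. Moreover $\mathrm{KL}(Q\|P)=\kappa$, so Pinsker's inequality and $(\star)$ give the coupling.

It remains to bound $V$. Let $M_t=\mathbb E_\omega v_t^2$. Since $|\phi|\le1$,
$$V\le\sum_tM_t,\qquad M_{t+1}\le M_t+2\eta e_t\mu_t+\eta^2e_t^2 .$$

- For the square loss, the increment is at most $\eta(e_t+\mu_t)^2=\eta(y_t-\sigma\xi_t)^2$. Its mean is at most $2\eta$.
- For the cross-entropy loss, $|e_t|\le1$ and $e_tF_t\le1/2$, so $e_t\mu_t\le1/2+|\xi_t|$. The mean increment is at most $4\eta$.

In both cases $\mathbb EM_t\le1+4\eta(t-1)$, and therefore $\mathbb EV\le n(1+2\eta n)$. ∎

## 5 Conclusions and Future Work

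We have shown that a polynomial over-parameterization condition holds in the feature-learning regime, at any depth and for any data. It requires slightly noisy SGD and polynomially bounded moments. When the moments are allowed to grow exponentially, infinite width can be strictly more powerful.

Several questions remain open. We have not optimized the exponent in Theorem 3.3. For $L\ge3$ our noise includes components along earlier hidden vectors, and we do not know whether label noise alone suffices. Theorem 3.10(a) gives only weak learning. Finally, our results reduce polynomial-width training to the infinite-width recursion, but they do not characterize what that recursion learns.

## Appendix A Proofs of Technical Lemmas in Section 4

### A.1 Proof of Lemma 4.1

The idea is to absorb the noise vectors $\boldsymbol\nu$ into a larger Gaussian matrix.

Fix a layer $l$ and drop its index. Let $\mathbf J$ be an $(m+n)\times(m+n)$ matrix with independent $N(0,1/m)$ entries, whose upper left block is the initial $\mathbf W_l$. We keep the normalization $1/m$ for inner products in $\mathbb R^{m+n}$. Put
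$$\tilde{\mathbf h}_t=(\mathbf h_t,\sigma\sqrt m\,\mathbf 1_t),\qquad\tilde{\mathbf g}_t=(\mathbf g_t,\sigma\sqrt m\,\mathbf 1_t).$$
The off-diagonal blocks of $\mathbf J$ supply the independent vectors $\boldsymbol\nu$. Writing $[\cdot]$ for the first $m$ coordinates, we have
$$\check{\mathbf z}_t=[\mathbf J\tilde{\mathbf h}_t]+\sum_{r<t}\eta e_r\langle\mathbf h_r,\mathbf h_t\rangle\,\mathbf g_r,\qquad\check{\mathbf u}_t=[\mathbf J^\top\tilde{\mathbf g}_t]+\sum_{r<t}\eta e_r\langle\mathbf g_r,\mathbf g_t\rangle\,\mathbf h_r.\tag{A.1}$$

Gram–Schmidt gives $\tilde{\mathbf H}=\mathbf Q\mathbf R_h$ and $\tilde{\mathbf G}=\mathbf P\mathbf R_g$, with orthonormal columns $\mathbf q_t$ and $\mathbf p_t$. The algorithm accesses $\mathbf J$ only through the products $\mathbf J\mathbf q_1,\mathbf J^\top\mathbf p_1,\mathbf J\mathbf q_2,\dots$. Each query is determined by the earlier answers, in all layers, and by independent noise.

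Conditionally on those answers, the part of $\mathbf J$ orthogonal on both sides to the earlier queries keeps its original Gaussian law, independently across layers. This follows by induction, because orthogonal components of an isotropic Gaussian are independent.

Therefore the component of $\mathbf J\mathbf q_t$ orthogonal to $\mathbf p_{<t}$ can be generated by projecting a fresh vector $\tilde{\mathbf a}_t\sim N(0,\mathbf I_{m+n})$. The component of $\mathbf J^\top\mathbf p_t$ orthogonal to $\mathbf q_{\le t}$ can be generated in the same way from a fresh $\tilde{\mathbf b}_t$. The other components are fixed by the identity $\langle\mathbf p_r,\mathbf J\mathbf q_t\rangle=\langle\mathbf J^\top\mathbf p_r,\mathbf q_t\rangle$. By induction,
$$\mathbf J\mathbf q_t=\tilde{\mathbf a}_t+\sum_{r<t}N_{rt}\,\mathbf p_r,\qquad\mathbf J^\top\mathbf p_t=\tilde{\mathbf b}_t-\sum_{r\le t}N_{tr}\,\mathbf q_r,\qquad N_{rt}=\langle\tilde{\mathbf b}_r,\mathbf q_t\rangle-\langle\mathbf p_r,\tilde{\mathbf a}_t\rangle .$$
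Indeed, for $r<t$ the vector $\mathbf q_t$ is orthogonal to $\mathbf q_{\le r}$, so $\langle\mathbf J^\top\mathbf p_r,\mathbf q_t\rangle=\langle\tilde{\mathbf b}_r,\mathbf q_t\rangle$. For $r\le t$ the vector $\mathbf p_t$ is orthogonal to $\mathbf p_{<r}$, so $\langle\mathbf J\mathbf q_r,\mathbf p_t\rangle=\langle\tilde{\mathbf a}_r,\mathbf p_t\rangle$.

In matrix form, $\mathbf N=\langle\tilde{\mathbf B},\tilde{\mathbf H}\rangle\mathbf R_h^{-1}-\mathbf R_g^{-\top}\langle\tilde{\mathbf G},\tilde{\mathbf A}\rangle$ and
$$\mathbf J\tilde{\mathbf H}=\tilde{\mathbf A}\mathbf R_h+\tilde{\mathbf G}\mathbf R_g^{-1}\mathsf U_<(\mathbf N)\mathbf R_h,\qquad\mathbf J^\top\tilde{\mathbf G}=\tilde{\mathbf B}\mathbf R_g-\tilde{\mathbf H}\mathbf R_h^{-1}\mathsf U_\le(\mathbf N^\top)\mathbf R_g .$$
Set $\mathbf a_t=[\tilde{\mathbf a}_t]$ and $\mathbf b_t=[\tilde{\mathbf b}_t]$. Substituting into (A.1) gives (3.1). The additional variables in the lemma come from
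$$\langle\tilde{\mathbf b}_r,\tilde{\mathbf h}_t\rangle=\langle\mathbf b_r,\mathbf h_t\rangle+\sigma\,\tilde b_{r,m+t}/\sqrt m,$$
and from the same identity for $\langle\tilde{\mathbf g}_r,\tilde{\mathbf a}_t\rangle$.

If $\sigma=0$ and a vector lies in the span of its predecessors, no query is made. The corresponding $\mathbf q_t$ or $\mathbf p_t$ is zero, as is the corresponding row of $\mathbf R$, and the matrix identities still hold. ∎

### A.2 Proof of Lemma 4.2

Write $X=nK/\sigma\ge2$. The law of signal $k$ depends on at most $4n^2$ inner products. Let $\Gamma$ list their infinite-width values, and let $\hat\Gamma$ list their width-$m$ values, including the additional variables of Lemma 4.1.

By $(\star)$ and regularity, each entry of $\hat\Gamma-\Gamma$ has mean square at most $(K^4+\sigma^2)/m$. Hence $\rho=\|\hat\Gamma-\Gamma\|$ satisfies $\mathbb E\rho\le3nK^2/\sqrt m$. It suffices to prove that the total variation distance is at most $X^C\rho$, and we may assume $\rho\le1$.

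If the signal is a prediction, the two laws are Gaussians of variance $\sigma^2$ whose means differ by at most $\rho$. Their distance is at most $\rho/\sigma$.

Otherwise the signal has the form (4.1), with $\mathbf T=\mathbf T(\Gamma)$ at infinite width and $\hat{\mathbf T}=\mathbf T(\hat\Gamma)$ at width $m$. On the segment from $\Gamma$ to $\hat\Gamma$, both regularized Gram matrices $\boldsymbol\Sigma$ satisfy $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$. Thus $\|\mathbf R^{-1}\|\le1/\sigma$, and every factor in (3.1) that enters $\mathbf T$ has Frobenius norm at most $X^C$.

Differentiating $\mathbf R^\top\mathbf R=\boldsymbol\Sigma$ shows that $(d\mathbf R)\mathbf R^{-1}$ is the upper triangular part of $\mathbf R^{-\top}(d\boldsymbol\Sigma)\mathbf R^{-1}$, with its diagonal halved. Hence
$$\|d\mathbf R\|_F\le\sigma^{-2}\|\mathbf R\|\,\|d\boldsymbol\Sigma\|_F,\qquad\|d(\mathbf R^{-1})\|_F\le\sigma^{-2}\|d\mathbf R\|_F .$$
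The matrix $\mathbf T$ is built from these factors by a bounded number of sums, products and triangular truncations. Therefore $\|\hat{\mathbf T}-\mathbf T\|_F\le X^C\rho$. Its block triangular form also gives $\|\mathbf T^{-1}\|\le X^C$. So $\mathbf E=\mathbf T^{-1}\hat{\mathbf T}-\mathbf I$ satisfies $\|\mathbf E\|_F\le X^C\rho$.

After applying $\mathbf T^{-1}$, the two laws are those of $(\mathbf I+\mathbf E)(\mathbf 1_t+\sigma\boldsymbol\xi)$ and $\mathbf 1_t+\sigma\boldsymbol\xi$. Suppose $\|\mathbf E\|_F\le1/2$. The singular values $\lambda_i$ of $\mathbf I+\mathbf E$ then satisfy $\lambda_i\ge1/2$ and $\sum_i(\lambda_i-1)^2\le\|\mathbf E\|_F^2$. The relative entropy of the first law with respect to the second is
$$\frac{\|\mathbf E\mathbf 1_t\|^2}{2\sigma^2}+\frac12\sum_i\big(\lambda_i^2-1-2\log\lambda_i\big)\le\frac{3\|\mathbf E\|_F^2}{\sigma^2}.$$
By Pinsker's inequality the distance is at most $2\|\mathbf E\|_F/\sigma$. This bound is trivial when $\|\mathbf E\|_F>1/2$. ∎

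## Appendix B Proof of Theorem 3.10

Write $\theta=(v,\mathbf w)$ for a neuron, and let $\varphi(\theta,\mathbf x)=v\,\phi(\mathbf w^\top\mathbf x)$. Each neuron moves by $\Delta_t=\eta e_t\nabla\varphi(\theta_t,\mathbf x_t)$, where $e_t=y_t-f_t(\mathbf x_t)-\sigma\xi_t$. We have
$$|\varphi|\le\|\theta\|^2/2,\qquad\|\nabla\varphi\|\le\|\theta\|,\qquad\theta^\top\nabla\varphi=2\varphi .$$
Let $U(\theta)=\mathbb E[y\,\varphi(\theta,\mathbf x)]$ and $\bar U(\theta)=U(\theta)/\|\theta\|^2$. Then $\gamma\le\max\bar U\le1/2$. The parameters satisfy $\eta T\le\gamma^2/(C_0\Lambda)$. We write $\mathbb E_t$ for expectation given the past.

### B.1 Proof of Part (a)

Let $M_t=\mathbb E_\omega\|\theta_t\|^2$ and $\bar M=1/(8T)$, so that $M_1=\bar M/2$. Let $\tau$ be the first $t$ with $M_t\ge\bar M$. Before $\tau$ we have $|f_t|\le\varepsilon:=\bar M/2$.

We show that rare neurons force $\tau\le n+1$, and then that this growth forces correlation with the labels. In Steps 1 to 3 we replace $f_t$ by $0$ in $e_t$ from time $\tau$ on. This does not affect $\tau$, and it ensures $\mathbb E_te_t^2\le5$ at all times.

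**Step 1: a good neuron stays good.** Fix $\theta_1$ with $\bar U(\theta_1)\ge3\gamma/4$, and stop when $\bar U<\gamma/2$. Until then $\|\mathbf w\|\ge\gamma\|\theta\|/2$.

The error in linearizing $\phi$ at $z$ with increment $\zeta$ is at most $|\zeta|\,\mathbb 1\{|z|\le|\zeta|\}$. By the anti-concentration assumption, the error in linearizing $U$ is therefore at most $C\Lambda\|\Delta\|^2/\gamma$. It follows that
$$\big|\bar U(\theta+\Delta)-\bar U(\theta)-\nabla\bar U(\theta)^\top\Delta\big|\le\frac{C\Lambda}{\gamma}\,\frac{\|\Delta\|^2}{\|\theta\|^2}.$$
For $\|\Delta\|>\|\theta\|/2$, this holds simply because $|\bar U|\le1/2$ and $\|\nabla\bar U\|\le1/\|\theta\|$.

Next, $\mathbb E_t\Delta_t=\eta(\nabla U-\mathbf r)$ with $\|\mathbf r\|\le\varepsilon\|\theta_t\|$. The vector $\|\theta\|^2\nabla\bar U$ is the component of $\nabla U$ orthogonal to $\theta$. Completing the square gives $\nabla\bar U^\top\mathbb E_t\Delta_t\ge-\eta\varepsilon^2/4$. Over $n$ steps:

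- the drift lowers $\bar U$ by at most $T\varepsilon^2/4\le\gamma/16$;
- the martingale part has variance at most $5\eta T\le5\gamma^2/C_0$;
- the remainders have expected total at most $C\Lambda\eta T/\gamma\le C\gamma/C_0$.

By the Doob and Markov inequalities, $\bar U(\theta_t)\ge\gamma/2$ throughout, except with probability $C/C_0$.

**Step 2: a good neuron grows.** Put $\alpha_t=2\theta_t^\top\Delta_t/\|\theta_t\|^2$, so that $\|\theta_{t+1}\|^2\ge(1+\alpha_t)\|\theta_t\|^2$. While $\bar U\ge\gamma/2$,
$$\mathbb E_t\alpha_t\ge2\eta(\gamma-\varepsilon)\ge\tfrac32\eta\gamma,\qquad\mathbb E_t\alpha_t^2\le20\eta^2 .$$
Except with probability $C/C_0$, we thus have $\sum_t\alpha_t^2\le1/4$ and $\sum_t\alpha_t\ge\frac32\gamma T-\frac12$. Since $\log(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$, we get $\|\theta_{n+1}\|^2\ge e^{\gamma T}\|\theta_1\|^2$.

**Step 3: the total mass doubles.** The function $U$ is 1-Lipschitz on the unit ball. So the good directions contain a spherical cap of radius $\gamma/4$, and have probability $p\ge(\gamma/12)^{d+1}$. They contribute $pM_1$ to $M_1$.

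By Fubini's theorem and Markov's inequality, at least half of this contribution grows by a factor $e^{\gamma T}$, except with probability $C/C_0$. Our choice of $T$ gives $pe^{\gamma T}\ge4$. Hence $\tau\le n+1$ on this event.

**Step 4: growth implies learning.** We have
$$M_{t+1}-M_t\le4\eta e_tf_t(\mathbf x_t)+\eta^2e_t^2M_t,\qquad\mathbb E_t[e_tf_t(\mathbf x_t)]\le\varrho_t:=\mathbb E_{(\mathbf x,y)}[yf_t(\mathbf x)].$$
Sum over $t<\min(\tau,n+1)$. The martingale part has variance at most $20\eta T\bar M^2$. The terms $\eta^2e_t^2M_t$ have expected total at most $5\eta T\bar M$. Both contributions are at most $\bar M/8$, except with probability $C/C_0$.

The mass increases by at least $\bar M/2$, so some $t<\tau$ has $\varrho_t\ge\bar M/(16T)=\bar M^2/2$. For this $t$,
$$\mathcal R(f_t)\le\mathcal R(0)-\bar M^2+\bar M^2/4\le\mathcal R(0)-\frac1{100T^2}.$$
For large $C_0$ the total failure probability is at most $0.1$. ∎

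### B.2 Proof of Part (b)

We use a periodic target, as in Shamir (2018) and Barzilai and Shamir (2026). Let $\mathbf z\sim N(0,\mathbf I_d)$ be conditioned on $\|\mathbf z\|\le2\sqrt d$, and set
$$\mathbf x=\mathbf z/(2\sqrt d),\qquad y=\cos(\sqrt d\,z_1).$$
We may take $\Lambda=4\sqrt d$. The conditioning changes each expectation below by at most $e^{-cd}$, so we compute without it.

Integration by parts gives
$$\mathbb E[\cos(\sqrt d\,z_1)\,\phi(z_1)]=-\frac1{\sqrt{2\pi}\,d}+O(d^{-3/2}).$$
We may therefore take $\gamma=cd^{-3/2}$. Then $n=O(d^{8.5}\log^2d)$, which is at most $d^9$ for large $d$.

Let $\mathbf w$ be a unit vector with $|w_1|\le1/2$. Integrating over the component of $\mathbf z$ orthogonal to $\mathbf w$ gives
$$\big\|\mathbb E\big[e^{i\sqrt dz_1}\mathbf z\mid\mathbf w^\top\mathbf z\big]\big\|\le\big(|\mathbf w^\top\mathbf z|+\sqrt d\big)e^{-3d/8}.$$
By homogeneity, whenever $|w_1|\le\|\mathbf w\|/2$,
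$$\|\nabla U(\theta)\|\le e^{-cd}\|\theta\|,\qquad|U(\theta)|\le e^{-cd}\|\theta\|^2.\tag{B.1}$$

Except with probability $Cme^{-cd}$, every initial neuron satisfies $\|\theta_1\|^2\le1.1/(16T)$, and its coordinates $v$ and $w_1$ are at most $\|\theta_1\|/10$ in absolute value. Stop when some neuron has moved by more than a tenth of its initial norm. Until then, (B.1) applies to every neuron and $|f_t|\le1/(20T)$.

The total drift of a neuron is therefore at most
$$1.1\,T\Big(e^{-cd}+\frac1{20T}\Big)\|\theta_1\|\le0.06\,\|\theta_1\|.$$
Each coordinate of its martingale part has conditionally sub-Gaussian increments, with total variance proxy $C\eta T\|\theta_1\|^2\le Cd^{-3}\|\theta_1\|^2$. By the maximal Azuma inequality and a union bound over the coordinates, the martingale part stays below $0.03\|\theta_1\|$ in norm, except with probability $2(d+1)e^{-cd^2}$.

Take a union bound over $m\le e^{cd}$ neurons, with $c$ small enough. With probability at least $1-e^{-cd}$, the process is never stopped. Then (B.1) gives $|\mathbb E[yf_t(\mathbf x)]|\le e^{-cd}/2$ for all $t\le n$, and hence $\mathcal R(f_t)\ge\mathcal R(0)-e^{-cd}$. ∎
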